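# A benign landscape for Gaussian quadratic feasibility at the identifiability threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fixed vector in $\mathbb C^n$ is observed through $m$ independent Gaussian Hermitian quadratic forms. Thaker, Dasarathy and Nedić showed that the least-squares loss has no spurious local minima when $m>Cn$, for a large constant $C$. We show that least squares divided by an explicit cubic polynomial in $\|x\|^2$ has no spurious local minima, with high probability, whenever $m/n$ tends to a limit greater than $2$. The constant $2$ is optimal, since below it the data do not determine the vector. Saddle points have negative curvature bounded away from zero, recovery is stable under small adversarial noise, and a second-order local method converges linearly. Over $\mathbb R^n$ the same holds with threshold $1$. The unweighted loss fails this quantitative strict saddle property up to twice the threshold.**

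## I. Introduction

The quadratic feasibility problem asks for a vector $x$ with prescribed values of the quadratic forms $\langle A_ix,x\rangle$, $i=1,\dots,m$. Phase retrieval and power system state estimation are instances of it. The problem is NP-hard in general, yet local search often solves it.

Thaker, Dasarathy and Nedić [1] gave an explanation for complex Gaussian matrices. When $m>Cn$, the measurement map is nearly an isometry. This makes the signal identifiable, and it also makes every local minimum of the $\ell_2$ loss global.

But does a benign landscape cost more measurements than identifiability? An isometry argument cannot decide this. A generic signal in $\mathbb C^n$ is determined by $2n$ generic measurements [2]. Any isometry property, however weak, makes the map injective, and injectivity requires $4n-O(\log n)$ measurements [3], [4].

We show that for Gaussian matrices and a fixed signal there is no extra cost to leading order. The loss we use is least squares divided by a function of $\|x\|$. This function is a slight perturbation of a lower bound on the squared residual over each sphere. With that choice, the exponent governing the expected number of spurious minima is negative at every sampling ratio above the identifiability threshold. The proof of negativity is an exact inequality and involves no numerical optimization.

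The signal must be independent of the matrices, since below the injectivity threshold no guarantee can cover all signals at once. We also show that the weight cannot be dropped. We do not determine the exact threshold of the unweighted loss.

## II. Related works

The closest work is [1], which adapts the restricted isometry arguments of [5], [6] to the complex domain. The sharp isometry constant for real rank-one problems was found in [7]. The authors of [8] proved recovery by gradient descent from a spectral initialization with $m\ge Cn$. For phase retrieval, a benign landscape was established in [9], and [10] modified the loss to obtain one with $O(n)$ measurements. To our knowledge, no earlier benign landscape theorem for these problems reaches the identifiability threshold.

Our proof uses the Kac–Rice approach to random landscapes [11]. It has been used to prove that landscapes are trivial for spin glasses in a field [12], including at the level of approximate critical points [13]. The work in [14] localizes critical points of a TAP free energy through an upper bound on their complexity. Our norm-dependent weight, and our choice of a trial parameter in the determinant bound, are in the same spirit. Recent Kac–Rice studies of empirical risks [15], [16] concern Gaussian measurement vectors rather than full-rank matrices.

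Section III gives the setup and Section IV the results. Section V collects properties of the quadratic mapping, and Section VI analyzes the loss. The longer proofs are in the appendix.

## III. Problem structure

Let $\mathbb F$ be $\mathbb C$ or $\mathbb R$, and let $N$ be the real dimension of $\mathbb F^n$, so $N=2n$ or $N=n$. We consider

$$\text{find } x\in\mathbb F^n\quad\text{s.t.}\quad\langle A_ix,x\rangle=c_i,\qquad i=1,\dots,m.\tag{P1}$$

The $A_i$ are independent standard Gaussian self-adjoint matrices: $\operatorname{tr}(A_iX)\sim\mathcal N(0,\|X\|_F^2)$ for every self-adjoint $X$. The data are $c_i=\langle A_iz,z\rangle+\nu_i$, where $z$ is fixed and $\nu$ is noise. We let $n\to\infty$ with

$$m/N\to\alpha .$$

By homogeneity we take $\|z\|=1$. The loss will not use this knowledge.

### A. Notation

Gradients, Hessians, determinants and the dot product refer to $\mathbb F^n\cong\mathbb R^N$. We write $\|\cdot\|_1$ for the nuclear norm and $\operatorname{dist}(x,z)=\min_{|\omega|=1}\|x-\omega z\|$. Orthogonal complements of vectors are taken over $\mathbb F$. Define

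$$\mathcal A(X)=N^{-1/2}\big(\operatorname{tr}A_iX\big)_{i=1}^m,\qquad J_x\xi=\mathcal A(x\xi^H+\xi x^H),\qquad r(x)=\mathcal A(xx^H-zz^H).$$

The *profile* of $x\ne0$ is the triple

$$\rho=\|x\|^2,\qquad \sigma=1-|z^Hx|^2/\rho,\qquad \ell=\|r(x)\|.$$

We also put $h=\|xx^H-zz^H\|_F^2=(1-\rho)^2+2\rho\sigma$.

The letter $C$ denotes positive constants independent of $n$. "With high probability" means with probability at least $1-e^{-N/C}$ for all large $n$.

## IV. Main Results

Define the $\ell_2$ loss and an estimate of $\|z\|^2$ by

$$f(x)=\frac1N\sum_{i=1}^m\big(\langle A_ix,x\rangle-c_i\big)^2,\qquad \tau=\Big(\frac1m\sum_{i=1}^mc_i^2\Big)^{1/2}.$$

For $0<\delta<\alpha-1$, the weighted loss on the ball $\Omega=\{\|x\|^2<(1+\delta)\tau\}$ is

$$L(x)=\frac{f(x)}{w(\|x\|^2/\tau)},\qquad w(\rho)=(1+\delta-\rho)^2(\alpha-\rho).\tag{1}$$

**Theorem 1.** *For every $\alpha>1$ there is $\delta_0(\alpha)>0$ such that, for each $\delta\in(0,\delta_0)$, there are $\epsilon,C>0$ for which the following holds with high probability. For every $\nu$ with $\|\nu\|\le\epsilon\sqrt N$ and every $x\in\Omega$, at least one of these statements is true:*

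- $\lambda_{\min}(\nabla^2L(x))\le-\epsilon$;
- $\operatorname{dist}(x,z)\le C\big(\|\nabla L(x)\|+\|\nu\|/\sqrt N\big)$.

*In particular, when $\nu=0$, the local minima of $L$ are exactly the vectors $\omega z$ with $|\omega|=1$. Every other critical point has a Hessian eigenvalue at most $-\epsilon$.*

Over $\mathbb C$, the hypothesis says that $\lim m/n>2$.

**Corollary 1.** *In Theorem 1 let $\nu=0$, and fix $K>0$. There are $t,C>0$ such that the following holds with high probability. Start at any $x_0$ with $L(x_0)\le K$. Let $x_{j+1}$ be whichever of $x_j-t\nabla L(x_j)$ and $x_j\pm tv_j$ has least loss, where $v_j$ is a unit eigenvector for the smallest eigenvalue of $\nabla^2L(x_j)$. Then $\operatorname{dist}(x_j,z)\le Ce^{-j/C}$ for all $j$.*

For instance, $x_0=0$ is allowed with $K=2$. Neither the sampling condition nor the weight can be removed from Theorem 1.

**Theorem 2.** *Let $\nu=0$.*

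1) *If $m\le2n-2$ over $\mathbb C$, or $m\le n-1$ over $\mathbb R$, then almost surely (P1) has a continuum of solutions, no two equal up to phase.*
2) *If $1<\alpha\le2$ and $\epsilon>0$, then with probability tending to one there is $u\perp z$ with $\|\nabla f(u)\|\le\epsilon$ and $\nabla^2f(u)\succeq-\epsilon I$.*

Part 1 is the standard dimension count (compare [2]), included for completeness. Part 2 is proved in Appendix E.

## V. Properties of quadratic mapping

### A. Identifiability

The slice $\{x:z^Hx>0\}$ meets each phase class at most once. Its real dimension $d$ is $2n-1$ over $\mathbb C$ and $n$ over $\mathbb R$. Its tangent vectors $\xi$ have $z^H\xi$ real, so

$$\|z\xi^H+\xi z^H\|_F^2=2\|\xi\|^2+2(z^H\xi)^2\ge2\|\xi\|^2.\tag{2}$$

If $m<d$, then $J_z$ is almost surely onto on this tangent space. The solutions in the slice near $z$ then form a manifold of dimension $d-m\ge1$. This proves part 1 of Theorem 2.

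From now on $\alpha>1$.

**Lemma 1.** *With high probability, $\|\mathcal A(X)\|\le C\|X\|_1$ for all self-adjoint $X$, and $\|J_z\xi\|\ge(\sqrt\alpha-1)\|\xi\|$ whenever $z^H\xi$ is real.*

*Proof.* At fixed unit arguments, the real trilinear form $y\cdot J_x\xi$ is Gaussian with variance at most $4/N$. A union bound over $1/6$-nets of the three spheres bounds its norm by $C$. The spectral decomposition of $X$ then gives the first claim.

The least singular value of an $m\times d$ standard Gaussian matrix is at least $\sqrt m-\sqrt d-t$ with probability at least $1-2e^{-t^2/2}$ [17]. Together with (2), this gives the second claim. $\square$

On this event, $\ell$ is Lipschitz on bounded sets and the first three derivatives of $f$ are bounded there. All these bounds are independent of $n$.

### B. Stability

The following one-sided bound takes the place of an isometry.

**Lemma 2.** *For each $\theta>0$, with high probability every $x$ with $0<\rho\le\alpha$ satisfies $\ell\ge\sqrt{\alpha h}-\rho\sqrt{2\sigma}-\theta$.*

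*Proof.* Fix $\rho$ and $\sigma$. Up to phase, $x=\sqrt{\rho(1-\sigma)}\,z+u$ with $u\perp z$ and $\|u\|^2=\rho\sigma$. Two such vectors satisfy

$$\|xx^H-x'x'^H\|_F^2=2\rho^2-2|x^Hx'|^2\le2\rho\|u-u'\|^2.$$

By the Sudakov–Fernique inequality, the set $T$ of matrices $xx^H-zz^H$ has Gaussian width at most $\rho\sqrt{2\sigma N}$. Its elements all have norm $\sqrt h$. Gordon's theorem [18] therefore gives

$$\mathbb E\min_{X\in T}\sqrt N\|\mathcal A(X)\|\ge\sqrt{(m-1)h}-\rho\sqrt{2\sigma N}.$$

Apply Gaussian concentration on a finite grid of pairs $(\rho,\sigma)$, and extend to all pairs by Lemma 1. $\square$

Call a triple *feasible* if

$$\ell+\rho\sqrt{2\sigma}\ge\sqrt{\alpha h}.\tag{3}$$

For $\rho<\alpha$, feasibility implies

$$\ell\ge(\sqrt\alpha-\sqrt\rho)\sqrt h\qquad\text{and}\qquad \ell^2\ge(1-\rho)^2(\alpha-\rho).\tag{4}$$

The first inequality uses $h\ge2\rho\sigma$. The second is Cauchy–Schwarz applied to $\alpha h=\big((\alpha-\rho)+\rho\big)\big((1-\rho)^2+2\rho\sigma\big)$. The weight in (1) is this second bound with its double root moved from $1$ to $1+\delta$.

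### C. High probability bounds

For $\gamma\ge0$ and unit vectors $x\in\mathbb F^n$, $y\in\mathbb R^m$, define a symmetric operator on $\mathbb R^N$ by

$$M_\gamma(x,y)=\mathcal A^*(y)+\tfrac\gamma2J_x^TJ_x.$$

**Lemma 3.** *There is a compactly supported probability measure $\mu_\gamma$ with the following property. For each Lipschitz $\phi$ and each $\theta>0$, with high probability*

$$\Big|\tfrac1N\operatorname{tr}\phi(M_\gamma(x,y))-\int\phi\,d\mu_\gamma\Big|\le\theta\quad\text{for all unit }x,y.$$

*For large $\lambda$, the transform $s=s(\lambda)=\int(t+\lambda)^{-1}d\mu_\gamma(t)$ satisfies*

$$\lambda=\frac1s+\frac s2-\frac{\alpha\gamma}{1+\gamma s}.\tag{5}$$

Call $s>0$ *admissible* for $\gamma$ if

$$\frac{s^2}2+\alpha\Big(\frac{\gamma s}{1+\gamma s}\Big)^2<1,\tag{6}$$

and put

$$U_\gamma(s,\lambda)=-\log s-1-\frac{s^2}4+\lambda s+\alpha\log(1+\gamma s).$$

**Lemma 4.** *If $\operatorname{supp}\mu_\gamma\subset(-\lambda,\infty)$, then $s(\lambda)$ is admissible, satisfies (5), and*

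$$\int\log(t+\lambda)\,d\mu_\gamma(t)=U_\gamma(s(\lambda),\lambda)=\min_{s\text{ admissible}}U_\gamma(s,\lambda).$$

These lemmas are proved in Appendices A and B.

## VI. Non-convex loss reformulation

We first take $\nu=0$ and replace $\tau$ by $1$. Set

$$W=\mathcal A^*(r/\ell),\qquad\gamma=\rho/\ell,\qquad\kappa=k(\rho)\ell,$$

where

$$k(\rho)=-\frac{w'(\rho)}{2w(\rho)}=\frac1{1+\delta-\rho}+\frac1{2(\alpha-\rho)}.$$

Differentiating (1) gives

$$\nabla L=\frac{4\ell}{w(\rho)}(Wx+\kappa x),\qquad \nabla^2L=\frac{4\ell}{w(\rho)}\Big(M_\gamma\big(\tfrac x{\|x\|},\tfrac r\ell\big)+\kappa I\Big)+R,\tag{7}$$

where $R$ has rank at most two.

For $\sigma>0$, define $a$ by

$$\ell=\kappa(1-\rho-\sigma)+a\sigma.\tag{8}$$

The exponent that controls local minima with profile $(\rho,\sigma,\ell)$ is

$$\Sigma(s)=U_\gamma(s,\kappa)+\frac\alpha2\Big(1+\log\frac{\ell^2}{\alpha h}\Big)+\frac{1+\log2\sigma}2-\frac{\kappa^2+a^2}2.\tag{9}$$

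The next inequality is the main step. It is proved in Appendix C.

**Lemma 5.** *For each $\alpha>1$ there is $\delta_0\in(0,\alpha-1)$ such that the following holds for $0<\delta<\delta_0$. Every feasible triple with $0<\rho<1+\delta$ and $0<\sigma\le1$ has an admissible $s$ with $\Sigma(s)<0$.*

Call $x$ *$\epsilon$-stationary* if $\|\nabla L(x)\|\le\epsilon$ and $\nabla^2L(x)\succeq-\epsilon I$. Appendix D deduces the following from Lemma 5.

**Lemma 6.** *Let $0<\delta<\delta_0$. Fix a triple with $0<\rho<1+\delta$, $0\le\sigma\le1$, $\ell\ge0$ and $h>0$. There are a neighborhood $\mathcal U$ of it and $\epsilon>0$ such that, with high probability, no point with profile in $\mathcal U$ is $\epsilon$-stationary.*

*Proof of Theorem 1.* We choose a small $\epsilon_1$, and afterwards require $\|\nu\|/\sqrt N$ and $|\tau-1|$ to be much smaller. The requirement on $\tau$ follows with high probability from the one on $\nu$, by chi-squared concentration. We split $\Omega$ into four regions.

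*Near the signal: $h\le\epsilon_1$.* Here $\operatorname{dist}(x,z)^2\le2h$. Rotate the phase so that $\xi=x-z$ has norm $\operatorname{dist}(x,z)$. Then $z^H\xi$ is real and $r=J_z\xi+\mathcal A(\xi\xi^H)$. In this region $w$ is bounded above and below by positive constants, so

$$\nabla L(x)\cdot\xi\ge C^{-1}\|J_z\xi\|^2-C\|\xi\|^3-C\|\xi\|\|\nu\|/\sqrt N.$$

For small $\epsilon_1$, Lemma 1 gives the second alternative.

*Near the origin: $\rho\le\epsilon_1$.* Let $b=\mathcal A(zz^H)$, so that $\|b\|^2\to\alpha$. For $\nu=0$ and $\tau=1$,

$$\nabla^2L(0)=\frac4{w(0)}\big(k(0)\|b\|^2I-\mathcal A^*(b)\big).$$

Given $b$, the matrix $\mathcal A^*(b/\|b\|)$ equals $\|b\|zz^H$ plus a Gaussian Wigner matrix with its negligible $zz^H$ component removed. That Wigner matrix has limiting spectral variance $1/2$.

A rank-one spike of size $\theta>1/\sqrt2$ moves the top eigenvalue of such a matrix to $\theta+1/(2\theta)$ in the limit [19]. Hence $\lambda_{\max}(\mathcal A^*(b))\to\alpha+\frac12$, and

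$$\lambda_{\min}(\nabla^2L(0))\to-\frac4{w(0)}\cdot\frac{\alpha\delta}{1+\delta}<0.$$

Deviations have exponentially small probability by Gaussian concentration. The Hessian is Lipschitz in $(x,\tau,\nu/\sqrt N)$ here, so the first alternative holds.

*Near the boundary: $\rho\ge1+\delta-\epsilon_1$.* Lemma 2 and (4) bound $f$ below by a positive constant independent of $\epsilon_1$. Also $k(\rho/\tau)\ge1/(2\epsilon_1)$. Therefore

$$w(\rho/\tau)\,\nabla L\cdot x=\nabla f\cdot x+4(\rho/\tau)\,k(\rho/\tau)\,f\ge1$$

for small $\epsilon_1$. The gradient is bounded below and $\Omega$ is bounded, so the second alternative holds.

*The remaining points.* Fix $\epsilon_1$. By Lemma 1, their profiles lie in a fixed compact set of triples to which Lemma 6 applies. A finite subcover gives $\epsilon_2>0$ such that, with high probability, none of these points is $\epsilon_2$-stationary for $\nu=0$, $\tau=1$.

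Restoring $\nu$ and $\tau$ changes the gradient and Hessian by at most $C(\|\nu\|/\sqrt N+|\tau-1|)$, which we take below $\epsilon_2/2$. So either the Hessian has an eigenvalue below $-\epsilon_2/2$, or $\|\nabla L\|\ge\epsilon_2/2$ and the second alternative holds. $\square$

*Proof of Corollary 1.* Since $f$ is bounded below near $\partial\Omega$, the set $\{L\le K\}$ stays a constant distance from $\partial\Omega$. The first three derivatives of $L$ are bounded on a fixed neighborhood of this set. On the set itself, Lemmas 1 and 2 give

$$C^{-1}\operatorname{dist}(x,z)^2\le L(x)\le C\operatorname{dist}(x,z)^2.$$

Take $t$ small. In the first alternative of Theorem 1, one of the steps $\pm tv_j$ lowers $L$ by at least $\epsilon t^2/4$. In the second, the gradient step lowers $L$ by at least $t\|\nabla L\|^2/2\ge L/C$. Since $L\le K$, each iteration removes a fixed fraction of the loss. $\square$

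## VII. Appendix

### A. Proof of Lemma 3

Fix $x$ and $y$. The compression of $M_\gamma(x,y)$ to $x^\perp$ has the form $W_0+\gamma GG^T/N$. Here $W_0$ is a Gaussian Wigner matrix whose limiting semicircle law has variance $1/2$. The columns of $G$ are the projections of $\sqrt2A_ix$ onto $x^\perp$. Thus $G$ is a real standard Gaussian matrix independent of $W_0$.

By the additive Marchenko–Pastur theorem [20], the spectral distribution converges to a law $\mu_\gamma$. Its Stieltjes transform satisfies

$$g(\zeta)=g_0\big(\zeta-\alpha\gamma/(1+\gamma g(\zeta))\big),$$

where the semicircle transform obeys $-\zeta=1/g_0(\zeta)+g_0(\zeta)/2$. Taking $\zeta=-\lambda$ gives (5). The support is compact by Lemma 1.

On the set of $(A_i)$ satisfying the first bound of Lemma 1, the function $N^{-1}\operatorname{tr}\phi(M_\gamma(x,y))$ is $C/N$-Lipschitz, by the Hoffman–Wielandt inequality. Extend it to all $(A_i)$ with the same Lipschitz constant. Its median tends to $\int\phi\,d\mu_\gamma$, and deviations of size $\theta/3$ have probability at most $e^{-N^2/C}$.

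On the same set, $M_\gamma(x,y)$ is Lipschitz in $(x,y)$ in operator norm. A union bound over nets of size $e^{CN}$ finishes the proof. $\square$

### B. Proof of Lemma 4

Write $\Lambda(s)$ for the right side of (5). By analyticity, $\Lambda(s(\lambda'))=\lambda'$ for all $\lambda'\ge\lambda$. Condition (6) says exactly that $\Lambda'(s)<0$, and the admissible values form an interval. Since $s'(\lambda)<0$, the value $s(\lambda)$ is admissible.

We have $\partial_sU_\gamma=\lambda-\Lambda(s)$. So $U_\gamma(\cdot,\lambda)$ is convex on the admissible interval and is minimized at $s(\lambda)$.

Finally, $U_\gamma(s(\lambda),\lambda)$ and $\int\log(t+\lambda)\,d\mu_\gamma$ both have derivative $s(\lambda)$. Their difference tends to zero as $\lambda\to\infty$, so they are equal. $\square$

### C. Proof of Lemma 5

Put $D=1-\rho$ and $v=\ell+\rho s$. Admissibility reads $s^2/2+\alpha\rho^2s^2/v^2<1$, and (9) becomes

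$$2\Sigma(s)=\alpha\Big(1+\log\frac{v^2}{\alpha h}\Big)+\log\frac{2\sigma}{s^2}-1+\frac{s^2}2-(\kappa-s)^2-a^2.\tag{10}$$

We will also use the identities

$$v=(\kappa-s)(D-\sigma)+a\sigma+s(1-\sigma),\qquad h=(D-\sigma)^2+\sigma^2+2\sigma(1-\sigma).\tag{11}$$

**Case 1: $s=\sqrt{2\sigma}$ is admissible.** Then $\sigma<1$. By (11), $v=P\cdot Q$ and $h=\|Q\|^2$, where

$$P=\big(\kappa-s,\ a,\ \sqrt{1-\sigma}\big),\qquad Q=\big(D-\sigma,\ \sigma,\ s\sqrt{1-\sigma}\big).$$

The inequality $1+\log t\le t$ and Cauchy–Schwarz give

$$2\Sigma(s)=\alpha\Big(1+\log\frac{v^2}{\alpha h}\Big)-\|P\|^2\le\frac{v^2}h-\|P\|^2\le0.$$

Suppose equality holds. Then $v^2=\alpha h$ and $P=Q/s$. Hence $h=\alpha s^2$ and $v=\alpha s$, which give

$$D^2=(\alpha-\rho)s^2,\qquad\ell=(\alpha-\rho)s,\qquad\kappa=D/s+s/2.$$

It follows that $\kappa/\ell=1/D+1/(2(\alpha-\rho))$. This differs from $k(\rho)$ because $\delta\ne0$. So $\Sigma(s)<0$.

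**Case 2: $\sqrt{2\sigma}$ is not admissible and $D\ge60\delta$.** Inadmissibility and (3) give

$$1-\sigma\le2\rho^2\sigma/h\le\rho,$$

so $\sigma\ge D$. Set

$$b=\sqrt{\alpha-\rho},\qquad s=\frac Db,\qquad p=1-\frac{s^2}{2\sigma},\qquad\vartheta=\frac\delta{D+\delta}\le\frac1{61}.$$

Since $b^2=\alpha-1+D>D$ and $\sigma\ge D$, we have $\frac12\le p<1$. By (4), $\ell\ge\ell_0:=Db$. Thus $v\ge\alpha s$, and $s$ is admissible because

$$s^2/2+\rho^2/\alpha<D/2+\rho\le1.$$

First evaluate at $\ell=\ell_0$, keeping $\rho,\sigma,s$ fixed. There $v=\alpha s$ and

$$\kappa=b(1-\vartheta)+\frac s2,\qquad a=\kappa+\frac D\sigma\Big(b\vartheta-\frac s2\Big)\ge b(p-\vartheta)+\frac s2>0.$$

Let $\Delta=1-(1-\vartheta)^2-(p-\vartheta)^2$. Since $p\ge\frac12$,

$$\Delta\le2\vartheta(1+p)-p^2\le(12\vartheta-1)p^2<-\tfrac45p^2.$$

Both $\kappa$ and $a$ are proportional to $\ell$, so $\Sigma(s)$ is concave in $\ell$. At $\ell_0$,

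$$\ell\,\partial_\ell\Sigma=b^2-\kappa(\kappa-s)-a^2\le b^2\Delta<0.$$

It therefore suffices to prove $\Sigma(s)<0$ at $\ell_0$. Substituting in (10), and using $bs=D$ and $\alpha-1=b^2-D$, we get

$$2\Sigma(s)\le\psi(p)-Dp+b^2\Delta,\tag{12}$$

where $\psi(q)=(\alpha-1)\log(1-q)-\alpha\log(1-b^2q/\alpha)$.

For $0\le q\le p$ we have $1/(1-q)\ge b^2/(\alpha-b^2q)$. Hence

$$\psi'(q)-D=\frac{b^4q}{\alpha-b^2q}-\frac{(\alpha-1)q}{1-q}\le\frac{Db^2q}{\alpha-b^2q}.$$

The last denominator is affine in $q$ and exceeds $1$ at $q=0$. At $q=p$ it equals $\rho+D^2/(2\sigma)\ge(1+\rho^2)/2\ge\frac12$. So it is at least $1-q/(2p)$. Since $D\le1$,

$$\psi(p)-Dp\le b^2\int_0^p\frac{q\,dq}{1-q/(2p)}=(4\log2-2)\,b^2p^2<\tfrac45b^2p^2.$$

By (12), $\Sigma(s)<0$.

**Case 3: $D<60\delta$.** Let $g=(\sqrt\alpha-1)/2$. For small $\delta_0$ we have $\rho\ge\frac12$, and (4) gives $\ell\ge g\sqrt h\ge g\sqrt\sigma$. For small $\delta_0$ we also have $1-k(\rho)D\ge1/100$. Thus

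$$\kappa\ge\frac\ell{61\delta},\qquad a=\kappa+\frac{(1-k(\rho)D)\,\ell}\sigma\ge\frac\ell{100\sigma}.$$

With $Y=\sqrt{\kappa^2+a^2}$, this gives $Y^2\ge2\kappa a\ge g^2/(3050\,\delta)$.

Take $s=\chi\sqrt\sigma$. Since $\rho s/v\le\alpha\chi/g$, this is admissible for a small $\chi>0$ depending only on $\alpha$. By (8), (11) and Cauchy–Schwarz, $\ell\le Y\sqrt h$. So $v/\sqrt h\le Y+\alpha\chi$, and (10) yields

$$2\Sigma(s)\le\alpha+2\alpha\log(Y+\alpha\chi)+\log(2/\chi^2)+2\chi Y-Y^2.$$

This is negative once $Y$ is large in terms of $\alpha$, which holds when $\delta_0$ is small. $\square$

### D. Proof of Lemma 6

If the triple is infeasible, Lemma 2 excludes a neighborhood of it. So assume it is feasible. Then $\ell>0$ by (4). We work on the event of Lemma 1.

Suppose first that $\sigma=0$, so $\rho\ne1$. Points with nearby profiles are close to $\sqrt\rho\,z$ up to phase. At that point the residual norm concentrates at $\sqrt\alpha\,|1-\rho|$. Given the residual, the projection of $Wz$ onto $z^\perp$ is $\mathcal N(0,I/(2N))$. By (7), the gradient there is bounded below with high probability. The gradient is Lipschitz, so the lemma follows in this case.

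Now let $\sigma>0$, and take $s$ from Lemma 5. Multiply $L$ by a constant so that $4\ell/w(\rho)=1$ at the given triple. Symbols such as $\rho,\ell,\kappa$ without an argument refer to this triple.

We choose a small $\eta>0$, and then a small neighborhood $\mathcal U'$ of the triple. Below, $o(1)$ denotes a quantity made arbitrarily small by these choices for large $N$. Let $V_N$ be the volume of the unit ball in $\mathbb R^N$.

**Step 1: a stationary point forces a volume bound.** Choose a smaller neighborhood $\mathcal U$, then $t\in(0,1)$, then $\epsilon$, with the following property. If $x_0$ is $\epsilon$-stationary with profile in $\mathcal U$, then every point of the closed ball $B(x_0,t)$ has profile in $\mathcal U'$ and satisfies $\nabla^2L\succeq-\frac\eta2I$. This is possible because the profile and the Hessian are Lipschitz.

Put $\zeta=\eta t/2$, and require also $\epsilon\le\eta\zeta$. Define the random set

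$$E=\big\{x:\ \text{profile in }\mathcal U',\ \ \nabla^2L(x)\succeq-\tfrac\eta2I,\ \ \|\nabla L(x)\|\le(1+\eta)\zeta\big\}.$$

Suppose such an $x_0$ exists, and let

$$T(x)=\nabla L(x)-\nabla L(x_0)+\eta(x-x_0).$$

On $B(x_0,t)$, this map is the gradient of an $\eta/2$-strongly convex function, and it vanishes at $x_0$. Its image therefore contains the open ball of radius $\zeta$.

On the same ball, $(\nabla L(x)-\nabla L(x_0))\cdot(x-x_0)\ge-\frac\eta2\|x-x_0\|^2$. Expanding $\|T(x)\|^2$ then shows that $\|\nabla L(x)-\nabla L(x_0)\|\le\|T(x)\|$. So the preimage of the ball of radius $\zeta$ lies in $E$. A change of variables gives

$$\int_E\det(\nabla^2L+\eta I)\,dx\ge V_N\zeta^N.\tag{13}$$

**Step 2: the determinant.** Take $\mathcal U'$ small enough. By (7), for $x\in E$ the Hessian equals $M_\gamma+\kappa I$, plus a matrix of rank at most two, plus a matrix of norm at most $\eta/2$. Here $M_\gamma$ is evaluated at the directions of $x$ and $r(x)$. In particular, all but two eigenvalues of $M_\gamma$ are at least $-\kappa-\eta$.

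If $\mu_\gamma$ charges $(-\infty,-\kappa-\eta)$, Lemma 3 shows that $E$ is empty with high probability, and we are done.

Otherwise, use the increasing Lipschitz function $y\mapsto\log\max(y,\eta/2)$. Eigenvalue interlacing and Lemmas 3 and 4 give, with high probability and for all $x\in E$,

$$\tfrac1N\log\det(\nabla^2L+\eta I)\le\int\log(y+\kappa+2\eta)\,d\mu_\gamma(y)+o(1)\le U_\gamma(s,\kappa)+o(1).\tag{14}$$

**Step 3: the expected volume.** Points of $E$ are bounded, and their projections onto $z^\perp$ have squared norm $\rho\sigma+o(1)$. They therefore lie in a deterministic set of volume at most

$$(2\pi e\rho\sigma/N)^{N/2}e^{No(1)}.\tag{15}$$

Fix $x$ with $\rho(x),\sigma(x)$ close to $\rho,\sigma$. We bound $\mathbb P(x\in E)$ by three factors.

First, $N\ell(x)^2/h(x)$ has the $\chi^2_m$ law. The probability that $\ell(x)=\ell+o(1)$ is at most

$$\exp N\Big[\frac\alpha2\Big(1+\log\frac{\ell^2}{\alpha h}\Big)-\frac{\ell^2}{2h}+o(1)\Big].\tag{16}$$

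Now condition on $r(x)$, and put $X=xx^H-zz^H$. Then

$$W=\ell(x)X/h(x)+\widetilde W,$$

where $\sqrt N\,\widetilde W$ is standard Gaussian on the self-adjoint matrices orthogonal to $X$. Write $\hat x=x/\|x\|$. After changing the phase of $z$, we have $z=\sqrt{1-\sigma(x)}\,\hat x+\sqrt{\sigma(x)}\,q$ with $q\perp\hat x$ a unit vector. The matrix $X$ lies in the space $\mathcal P$ with orthonormal basis

$$\hat x\hat x^H,\qquad(\hat xq^H+q\hat x^H)/\sqrt2,\qquad qq^H.$$

Its first and third coordinates are $\rho(x)-1+\sigma(x)$ and $-\sigma(x)$.

If $x\in E$, then (7) forces the first two coordinates of $W$ in $\mathcal P$ to be $-\kappa+o(1)$ and $o(1)$. The identity $\operatorname{tr}(WX)=\ell(x)$ and (8) force the third to be $-a+o(1)$. So the projection of $\widetilde W$ onto $\mathcal P$ has squared norm $\kappa^2+a^2-\ell^2/h+o(1)$. This squared norm has the law $\chi^2_2/N$, so the second factor is

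$$\exp\Big[-\frac N2\big(\kappa^2+a^2-\ell^2/h+o(1)\big)\Big].\tag{17}$$

Finally, the projection of $Wx$ onto $\{x,z\}^\perp$ is independent of the coordinates in $\mathcal P$. It is a centered Gaussian vector in $N-O(1)$ real dimensions, with variance $\rho(x)/(2N)$ per coordinate. If $x\in E$, its norm is at most $(1+o(1))\zeta$. Bounding its density by the value at zero gives the third factor

$$V_N\zeta^N(\pi\rho/N)^{-N/2}e^{No(1)}.\tag{18}$$

Multiplying (15)–(18) and comparing with (9),

$$\mathbb E\operatorname{vol}(E)\le V_N\zeta^N\exp N\big[\Sigma(s)-U_\gamma(s,\kappa)+o(1)\big].$$

By (13) and (14), the existence of $x_0$ forces $\operatorname{vol}(E)\ge V_N\zeta^Ne^{-N(U_\gamma(s,\kappa)+o(1))}$. By Markov's inequality, this has probability at most $e^{N(\Sigma(s)+o(1))}$. Since $\Sigma(s)<0$, the lemma follows. $\square$

### E. Proof of Theorem 2, part 2

Consider the matrices $uu^H-tzz^H$ with $u\perp z$, $t\ge0$ and Frobenius norm one. They have a $\theta$-net in nuclear norm of size $(C/\theta)^{N+1}$. For each of them, $\|\mathcal A(X)\|\le C\theta$ has probability at most $(C'\theta)^m$. Since $\alpha>1$, a small $\theta$ and Lemma 1 show that $\|\mathcal A(X)\|\ge1/C$ on this set, with high probability.

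Hence $f$ has a minimizer $u$ on $z^\perp$, and its profile satisfies

$$\sqrt{1+\rho^2}/C\le\ell\le\sqrt{f(0)}=\sqrt\alpha+o(1).$$

Choose $u$ as a measurable function of $\mathcal F$, the data consisting of the $c_i$ and the compressions of the $A_i$ to $z^\perp$. The projections of the vectors $A_iz$ onto $z^\perp$ are independent of $\mathcal F$. Thus $\nabla f(u)$, which lies in $\mathbb Fz$, tends to zero in probability.

Stationarity under scaling of $u$ gives $r\perp\mathcal A(uu^H)$. Hence $z^HWz=-\ell$.

We have $\nabla^2f(u)=4\ell M$ with $M=W+J_u^TJ_u/(2\ell)$. Let $K\succeq0$ be the compression of $M$ to $z^\perp$, and let $B$ be the restriction of $J_u/\sqrt{2\ell}$ to $z^\perp$. Fix $\eta\in(0,1/100)$ and put $Q=(K+\eta I)^{-1}$. In the direction $\omega z$ with $|\omega|=1$, the Schur complement of $M+\eta I$ is

$$S(\omega)=\eta-\ell+\|b\|^2-(g+B^Tb)\cdot Q(g+B^Tb).$$

Here $b=J_u(\omega z)/\sqrt{2\ell}$, and $g$ is the projection of $W\omega z$ onto $z^\perp$.

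Given $\mathcal F$, the vectors $g$ and $b$ are jointly centered Gaussian, with covariances $I/(2N)$ and $\gamma I/N$, where $\gamma=\rho/\ell$. Their cross-covariance has rank at most one and norm $O(1/N)$. So $S(\omega)$ has conditional variance $O(1/N)$ and conditional mean

$$\eta-\ell+\alpha\gamma-\frac{\operatorname{tr}Q}{2N}-\frac\gamma N\operatorname{tr}(B^TBQ)+o(1).\tag{19}$$

By a diagonal argument, the conclusions of Lemma 3 hold on events of probability tending to one, with errors tending to zero, for a countable dense family of pairs $(\phi,\gamma)$. Take any sequence of outcomes in these events along which $\gamma$ and $\ell$ converge, and use the same letters for the limits. For $t>-1$, the spectral distribution of $K+tB^TB$ tends to $\mu_{(1+t)\gamma}$. In particular $\mu_\gamma$ is supported in $[0,\infty)$, and $\operatorname{tr}Q/N\to s:=s(\eta)$.

Near $t=0$, the functions $N^{-1}\log\det(K+\eta I+tB^TB)$ are concave and converge to the expression in Lemma 4. That expression is differentiable in $t$, by the implicit function theorem applied to (5). The derivatives at zero therefore converge, which gives

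$$\operatorname{tr}(B^TBQ)/N\to\alpha\gamma s/(1+\gamma s).$$

By (5), the limit of (19) is $1/s-\ell$.

Equations (5) and (6) give $s<\sqrt2$ and

$$(1+s^2/2-\eta s)^2<\alpha(1-s^2/2)\le2-s^2.$$

This forces $s<0.7$. Since $\ell\le\sqrt2$ in the limit, $1/s-\ell>0.01$.

The Schur complement is a real quadratic form in at most two variables, so concentration in three directions controls it in all directions. Hence $M+\eta I\succ0$ with probability tending to one. This gives $\nabla^2f(u)\succeq-4\ell\eta I$, and $\eta$ can be taken arbitrarily small. $\square$
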